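\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KN}{\mathbb{KN}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Berge's Maximum Theorem without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper removes the compactness assumptions from Berge's maximum theorem at the cost of an arbitrarily small linear perturbation that depends continuously on the parameter. No convexity is assumed, and the conclusions hold at every parameter. The result is valid when the decision space has the Radon--Nikod\'ym property and the parameter space has property C of dimension theory. The first condition is always necessary. The second is necessary for every infinite-dimensional superreflexive decision space, in particular for Hilbert space.
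\end{abstract}

\section{Introduction and Main Results}

Let $\X$ be a nonempty paracompact Hausdorff space of parameters and $\Y$ be a real Banach space of decisions. Let $\Phi$ be a set-valued mapping from $\X$ to $\Y$ with nonempty values, and let $u$ be a real function on $\Gr(\Phi)=\{(x,y):y\in\Phi(x)\}$. Both $\Y$ and its dual $\Y^*$ carry their norm topologies. Set
\[
V(x,p):=\inf_{y\in\Phi(x)}\{u(x,y)-\pr{p}{y}\},\qquad x\in\X,\ p\in\Y^*.
\]
A continuous mapping $z:\X\to\Y^*$ defines a perturbed objective, value function, and solution multifunction:
\begin{gather*}
u_z(x,y):=u(x,y)-\pr{z(x)}{y},\qquad v_z(x):=V(x,z(x)),\\
\Phi_z^*(x):=\{y\in\Phi(x):u_z(x,y)=v_z(x)\}.
\end{gather*}
The subscript is omitted when $z\equiv0$.

Berge's maximum theorem \cite{Berge} gives continuity of $v$ and upper semi-continuity of $\Phi^*$ when $u$ and $\Phi$ are continuous and the sets $\Phi(x)$ are compact. Bonnans and Shapiro \cite[Proposition~4.4]{BS} and Feinberg, Kasyanov and Voorneveld \cite{FKV} moved the compactness requirement from the feasible sets to the level sets of $u$. Feinberg and Kasyanov \cite{FK} unified these two results. In their terminology, $u$ is \emph{$\KN$-inf-compact} over a point $x$ if it is lower semi-continuous at the points of $\{x\}\times\Phi(x)$ and, whenever $x_i\to x$, every net $y_i\in\Phi(x_i)$ with $\sup_iu(x_i,y_i)<\infty$ accumulates at a point of $\Phi(x)$.

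\begin{theorem}[{Feinberg and Kasyanov \cite[Theorems~3 and 5]{FK}}]\label{t:FK}
If $u$ is $\KN$-inf-compact over $x$ and $v$ is upper semi-continuous at $x$, then $v$ is continuous at $x$, the set $\Phi^*(x)$ is nonempty and compact, and $\Phi^*$ is upper semi-continuous at $x$.
\end{theorem}

The most general result of \cite{FK}, its Theorem~7, uses compactness at only one level $\lambda>v(x)$. In infinite dimensions even this is restrictive. If $\Phi(x)$ is a ball and $u(x,\cdot)$ is continuous, then no level set above the minimum is compact. For a single problem there is a classical substitute for compactness. It applies to spaces with the Radon--Nikod\'ym property (RNP), which include all reflexive spaces and all separable dual spaces.

\begin{theorem}[Stegall \cite{Stegall}]\label{t:St}
Let $\Y$ have the RNP, and let $h$ be a lower semi-continuous real function, bounded below, on a nonempty closed bounded subset of $\Y$. For a dense set of $p\in\Y^*$, the function $h-p$ has a unique minimizer, and all its minimizing sequences converge to it.
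\end{theorem}

This paper asks whether a small linear perturbation can also replace compactness in Berge's theorem. In general the perturbation must depend on the parameter; see Example~\ref{e:const}. Applying Theorem~\ref{t:St} separately for each $x$ gives no continuity, either of the perturbation or of the solutions.

The closest earlier results are the parametric variational principles of Georgiev \cite{Georgiev}, Vesel\'y \cite{Vesely}, and Deville and Proch\'azka \cite{DP}. They produce continuous minimizers, but they concern convex problems and use nonlinear perturbations. For nonconvex problems, Topalova and Zlateva obtain well-posedness along a convergent sequence of problems \cite{TZ1} and at generic parameters \cite{TZ2}. Theorem~\ref{t:main} below treats nonconvex problems, linear perturbations, and all parameters at once.

\medskip\noindent\textbf{Assumption A.}
\begin{itemize}
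\item[(A1)] The sets $\{(x,y)\in\Gr(\Phi):u(x,y)\le\lambda\}$, $\lambda\in\R$, are closed in $\X\times\Y$.
\item[(A2)] For each $x$, the function $V(x,\cdot)$ is bounded on bounded subsets of $\Y^*$.
\item[(A3)] For each $p$, the function $V(\cdot,p)$ is upper semi-continuous.
\item[(A4)] For each $x$ and all $R,\delta>0$, there is a neighborhood of $x$ on which $V(\cdot,p)\ge V(x,p)-\delta$ for all $p$ with $\|p\|\le R$.
\end{itemize}

\begin{remark}\label{r:A}
Assumption A involves neither compactness nor convexity. Condition (A2) holds if $u(x,\cdot)$ is bounded below and either $\Phi(x)$ is bounded or $u(x,\cdot)$ grows superlinearly. Condition (A3) holds if $u$ is upper semi-continuous and $\Phi$ is lower semi-continuous \cite[Theorem~4]{FK}. Condition (A4) holds if, for each $\varepsilon>0$ and all $x'$ near $x$, every $y'\in\Phi(x')$ is within $\varepsilon$ of some $y\in\Phi(x)$ with $u(x,y)\le u(x',y')+\varepsilon$. In particular, Assumption A holds in each of the following cases:
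\begin{itemize}
\item[(i)] $\X$ is a metric space, $\Phi$ has closed bounded values and is continuous in the Hausdorff metric, and $u$ is bounded and uniformly continuous;
\item[(ii)] $\Phi\equiv S$ for a closed bounded set $S$, each $u(x,\cdot)$ is lower semi-continuous and bounded below, and $u$ is continuous in $x$ uniformly in $y\in S$.
\end{itemize}
\end{remark}

The compactness that a perturbation can create is the limiting case $\lambda\downarrow v(x)$ of the condition in \cite{FK}. It is a form of Zolezzi's extended well-posedness \cite{Zolezzi}.

\begin{definition}
The function $u_z$ is \emph{$\KN$-inf-compact at the optimal level} if, whenever a net $x_i$ converges to a point $x\in\X$, every net $y_i\in\Phi(x_i)$ with $\limsup_iu_z(x_i,y_i)\le v_z(x)$ accumulates at a point of $\Phi_z^*(x)$.
\end{definition}

The relevant condition on the parameter space comes from dimension theory.

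\begin{definition}[Haver \cite{Haver}; Addis and Gresham \cite{AG}]
The space $\X$ is a \emph{C-space} if, for every sequence $\mathcal U_0,\mathcal U_1,\ldots$ of open covers of $\X$, there are families $\mathcal V_0,\mathcal V_1,\ldots$ such that each $\mathcal V_k$ consists of pairwise disjoint open sets, each member of $\mathcal V_k$ lies in a member of $\mathcal U_k$, and $\bigcup_k\mathcal V_k$ covers $\X$.
\end{definition}

If the covering dimension of $\X$ satisfies $\dim\X\le n$, then every open cover of $\X$ has an open refinement that is a union of $n+1$ disjoint families. Hence $\X$ is a C-space, and $\mathcal V_0,\ldots,\mathcal V_n$ suffice. A metrizable countable union of finite-dimensional spaces is also a C-space. The Hilbert cube is not. These facts can be found in \cite{Engelking}.

The following theorem is the main result.

\begin{theorem}[Maximum theorem without compactness]\label{t:main}
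Let $\X$ be a C-space, let $\Y$ have the RNP, and let Assumption A hold. For all continuous $z_0:\X\to\Y^*$ and $\rho:\X\to(0,\infty)$, there is a continuous $z:\X\to\Y^*$ with $\|z(x)-z_0(x)\|<\rho(x)$ on $\X$ such that:
\begin{itemize}
\item[(a)] $u_z$ is $\KN$-inf-compact at the optimal level;
\item[(b)] $v_z$ is continuous, $\Phi_z^*(x)$ is nonempty and compact for every $x\in\X$, and $\Phi_z^*$ is upper semi-continuous.
\end{itemize}
If $\dim\X\le n$, then $z$ can be chosen so that, in addition,
\begin{itemize}
\item[(c)] each set $\Phi_z^*(x)$ lies in an affine subspace of dimension at most $n$.
\end{itemize}
If $\X$ is compact, then each of these conclusions holds for all $z$ in a dense $G_\delta$ subset of $C(\X,\Y^*)$.
\end{theorem}

For a one-point space $\X$, Theorem~\ref{t:main} gives Theorem~\ref{t:St}. For compact $\X$, the graph of $\Phi_z^*$ is compact. Thus every bilevel problem with this lower level and a lower semi-continuous upper-level cost has an optimistic solution.

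The RNP cannot be omitted for any $\X$ (Example~\ref{e:RNP}), and the assumption $\dim\X\le n$ is necessary for (c) (Example~\ref{e:dim}). The next theorem shows that property C is needed even for the existence of solutions, and even if large perturbations are allowed.

A sequence $\{e_i\}\subset\Y$ is \emph{uniformly weakly null} if for each $\delta>0$ there is a positive integer $N(\delta)$ such that, whenever $\|p\|\le1$, the inequality $|\pr{p}{e_i}|>\delta$ holds for at most $N(\delta)$ indices $i$. Orthonormal sequences have this property. So does every normalized basic sequence in a superreflexive space, because it satisfies an upper $\ell_r$-estimate for some $r>1$; see James \cite{James}.

\begin{theorem}[Necessity of property C]\label{t:nec}
Suppose that $\X$ is not a C-space and that $\Y$ contains a uniformly weakly null sequence of unit vectors. Then there are a closed bounded set $S\subset\Y$ and a bounded continuous function $u:\X\times S\to\R$ with the following properties. Assumption A holds for $\Phi\equiv S$, and for every continuous $z:\X\to\Y^*$ there is $x\in\X$ with $\Phi_z^*(x)=\emptyset$.
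\end{theorem}

Theorems~\ref{t:main} and \ref{t:nec} immediately give a characterization.

\begin{corollary}\label{c:iff}
Let $\Y$ be an infinite-dimensional superreflexive space, such as $\ell_r$ or $L^r[0,1]$ with $1<r<\infty$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\X$ is a C-space;
\item[(ii)] every problem satisfying Assumption A has arbitrarily small continuous perturbations $z$ with properties (a) and (b) of Theorem~\ref{t:main};
\item[(iii)] every problem satisfying Assumption A has a continuous perturbation $z$ with $\Phi_z^*(x)\ne\emptyset$ for all $x\in\X$.
\end{itemize}
\end{corollary}

For the remaining spaces with the RNP, such as $\ell_1$, Theorem~\ref{t:main} applies, but the necessity of property C is not claimed.

The proof also gives information about a single problem. For a closed set $M\subseteq\ell_2$, let $AC(M)$ be the set of its points of approximative compactness. These are the points $p$ such that every sequence $y_k\in M$ with $\|y_k-p\|\to\dist(p,M)$ has a convergent subsequence. This set is residual by Stechkin \cite{Stechkin}; for its connectedness see Konyagin \cite{Konyagin}.

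\begin{corollary}\label{c:AC}
For every nonempty closed set $M\subseteq\ell_2$, the set $AC(M)$ is homeomorphic to $\ell_2$.
\end{corollary}

The main step in the proof of Theorem~\ref{t:main} is Lemma~\ref{l:cube}. It shows that every finite-dimensional family of functionals can be moved off the set of functionals for which the problem is ill-posed. The passage from this fact to C-spaces follows the selection method of Uspenskij \cite{Usp}; see also Gutev and Valov \cite{GV}.

\section{Local Properties of Linearly Perturbed Problems}

Assumption A is in force in this section, except in Lemma~\ref{l:cube}, which does not involve $u$. A point $y\in\Phi(x)$ is a \emph{$\delta$-solution at $(x,p)$} if $u(x,y)-\pr{p}{y}\le V(x,p)+\delta$. Such a point satisfies
\begin{equation}\label{eq:sub}
\pr{w}{y}\le V(x,p)-V(x,p+w)+\delta,\qquad w\in\Y^*.
\end{equation}

\begin{lemma}\label{l:bound}
For all $x\in\X$ and $R>0$, there are $L\ge1$ and a neighborhood of $x$ such that the following holds for each $x'$ in this neighborhood. If $\|p\|\le R$, then all $1$-solutions at $(x',p)$ have norm at most $L$, and $V(x',\cdot)$ is $L$-Lipschitz on $\{\|p\|\le R\}$. Consequently, $V$ is continuous on $\X\times\Y^*$.
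\end{lemma}

\begin{proof}
By (A2)--(A4), there is $M>0$ such that $V(x',0)\le M$ and $V(x',p)\ge-M$ for $x'$ near $x$ and $\|p\|\le R+1$. Concavity in $p$ gives $V(x',p)\le2V(x',0)-V(x',-p)\le3M$. Taking the supremum over $\|w\|\le1$ in \eqref{eq:sub} gives the norm bound with $L=4M+1$. On $\{\|p\|\le R\}$, the function $V(x',\cdot)$ is therefore an infimum of $L$-Lipschitz functions. Since $V(\cdot,p)$ is continuous by (A3) and (A4), joint continuity follows.
\end{proof}

For $n\in\{0,1,\ldots,\infty\}$, let $\mathcal C_n$ be the family of nonempty compact convex subsets of $\Y$ of affine dimension at most $n$. There is no restriction on the dimension if $n=\infty$. A function that is bounded below on a subset of $\Y$ is called \emph{$n$-well-posed} if there is $C\in\mathcal C_n$ such that $\dist(y_k,C)\to0$ for all its minimizing sequences $\{y_k\}$.

Let $G_{n,\varepsilon}$ be the set of points of $\X\times\Y^*$ that have a neighborhood $O$ with the following property: for some $\delta>0$ and $C\in\mathcal C_n$, every $\delta$-solution $y$ at every point of $O$ satisfies $\dist(y,C)\le\varepsilon$. The set $G_{n,\varepsilon}$ is open and increases with $n$. For $G\subseteq\X\times\Y^*$, write $G(x):=\{p:(x,p)\in G\}$.

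\begin{lemma}\label{l:local}
\textup{(i)} If $u(x,\cdot)-p$ is $n$-well-posed on $\Phi(x)$, then $(x,p)\in G_{n,\varepsilon}$ for all $\varepsilon>0$.

\textup{(ii)} Let $(x,p)\in G_{n,\varepsilon}$ for all $\varepsilon>0$. If $(x_i,p_i)\to(x,p)$, $y_i\in\Phi(x_i)$, and
\[
\limsup_i\,\{u(x_i,y_i)-\pr{p_i}{y_i}\}\le V(x,p),
\]
then the net $\{y_i\}$ accumulates at a minimizer of $u(x,\cdot)-p$ on $\Phi(x)$. The set of these minimizers has affine dimension at most $n$.
\end{lemma}

\begin{proof}
(i) There are $C\in\mathcal C_n$ and $\delta_0\in(0,1]$ such that all $\delta_0$-solutions at $(x,p)$ are within $\varepsilon/2$ of $C$. Take $L$ from Lemma~\ref{l:bound} for $R=\|p\|+2$, and put $\tau=\delta_0/(4L)$. If $\|w\|\le\tau$, then each $(\delta_0/2)$-solution at $(x,p+w)$ is a $\delta_0$-solution at $(x,p)$. Hence
\[
V(x,p+w)\ge V(x,p)-\max_{b\in C}\pr{w}{b}-\varepsilon\tau/2,\qquad\|w\|\le\tau.
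\]
Let $\delta=\varepsilon\tau/6$. By Lemma~\ref{l:bound} and (A4), all $(x',p')$ near $(x,p)$ satisfy
\[
V(x',p')\le V(x,p)+\delta,\qquad V(x',p'+w)\ge V(x,p+w)-\delta\quad\text{for all }\|w\|\le\tau.
\]
For a $\delta$-solution $y$ at such a point, \eqref{eq:sub} gives $\pr{w}{y}-\max_{b\in C}\pr{w}{b}\le\varepsilon\tau$ whenever $\|w\|\le\tau$. By the Hahn--Banach theorem, $\dist(y,C)\le\varepsilon$.

(ii) Since $V$ is continuous, for each $\delta>0$ the point $y_i$ is eventually a $\delta$-solution at $(x_i,p_i)$. So for each $\varepsilon>0$ the net eventually lies in a finite union of balls of radius $2\varepsilon$. A universal subnet is therefore Cauchy and converges to some $y$. Along this subnet, $\limsup u(x_i,y_i)\le V(x,p)+\pr{p}{y}$. By (A1), $y$ belongs to $\Phi(x)$ and is a minimizer.

Finally, for each $\varepsilon>0$ all minimizers are within $\varepsilon$ of one set from $\mathcal C_n$. Affine independence of finitely many points is preserved by small displacements. Thus, if $n$ is finite, no $n+2$ minimizers are affinely independent.
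\end{proof}

The next lemma uses the theorem of Ghoussoub and Maurey \cite{GM} that separable spaces with the RNP have the asymptotic-norming property of James and Ho \cite{JH}. It is used in the following form; see also \cite{CK}.

\medskip\noindent\textbf{(ANP)} \emph{Every separable Banach space with the RNP is isomorphic to a closed subspace $E$ of $Z^*$, for some separable Banach space $Z$, with the following property. If $y_k\in E$ converge weak$^*$ to $y^*\in Z^*$ and $\|y_k\|\to\|y^*\|$, then $\|y_k-y^*\|\to0$.}

\begin{lemma}\label{l:cube}
Let $\Y$ have the RNP, let $S\subset\Y$ be nonempty and bounded, and let $h:S\to\R$ be bounded below. Let $P=[0,1]^n$ with $0\le n<\infty$, let $f:P\to\Y^*$ be continuous, and let $\rho>0$. Then there is a continuous $g:P\to\Y^*$ with $\max_t\|g(t)\|<\rho$ such that $h-f(t)-g(t)$ is $n$-well-posed on $S$ for every $t\in P$.
\end{lemma}

Three devices in the proof have earlier sources. The sets in Step~1 are of the kind used for single problems by Ghoussoub and Maurey \cite{GM2}. The countable decompositions in Steps~2 and 3 adapt ideas of Preiss and Zaj\'\i\v cek \cite{PZ} and Zaj\'\i\v cek \cite{Zajicek}. Step~5 is a variant of the standard construction of linear Hahn--Banach extension operators \cite{SY}.

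\begin{proof}
Write $h_t:=h-f(t)$. In Steps 1--4 the space $\Y$ is separable. The statement is unaffected by equivalent renorming, so we may assume that $\Y\subseteq Z^*$ as in (ANP). Elements of $Z$ act on $\Y$ as functionals. We show that a residual set of $g\in C(P,Z)$ has the required well-posedness property.

Call a sequence in $S$ \emph{admissible} if it converges weak$^*$ in $Z^*$ and $h$ is bounded on it. For a nonempty class $\Sigma$ of admissible sequences and $(t,w)\in P\times Z$, set
\begin{align*}
m(t,w)&:=\inf_{y\in S}\{h_t(y)-\pr{w}{y}\},\\
m_\Sigma(t,w)&:=\inf_{\{y_k\}\in\Sigma}\liminf_k\{h_t(y_k)-\pr{w}{y_k}\}.
\end{align*}
Since $S$ is bounded, these functions are finite and continuous, and $m\le m_\Sigma$. Thus
\[
\mathcal O_\Sigma:=\{g\in C(P,Z):m(t,g(t))<m_\Sigma(t,g(t))\text{ for all }t\in P\}
\]
is open. If $g\in\mathcal O_\Sigma$, then no sequence from $\Sigma$ is minimizing for any $h_t-g(t)$. Also, if the limits of all sequences from $\Sigma$ lie in a bounded set $K$, then
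\begin{equation}\label{eq:mS}
m_\Sigma(t,w+w')\ge m_\Sigma(t,w)-\sup_{y^*\in K}\pr{w'}{y^*}.
\end{equation}
Empty classes $\Sigma$ are disregarded below.

\emph{Step 1: weak$^*$ limits outside $\Y$.} Let $\{\zeta_j\}$ be dense in $Z$. Consider the countably many weak$^*$ compact convex sets
\[
K=\{y^*\in Z^*:\|y^*\|\le r,\ \pr{\zeta_j}{y^*}\in I_j\text{ for }j\le l\},
\]
where $r$ is rational and the $I_j$ are closed intervals with rational endpoints.

Those sets $K$ that are at a positive distance from $\Y$ cover $Z^*\setminus\Y$. Indeed, given $y^*$, choose such sets $K_l\ni y^*$, $l=1,2,\ldots$, with $r\le\|y^*\|+1/l$ and with $l$ intervals of length at most $1/l$. If all of them are at distance zero from $\Y$, choose $y_l\in\Y$ within $1/l$ of $K_l$. Then $y_l\to y^*$ weak$^*$ and $\limsup_l\|y_l\|\le\|y^*\|$. The norm is weak$^*$ lower semi-continuous, so $\|y_l\|\to\|y^*\|$, and (ANP) gives $y^*\in\Y$.

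Fix $K$ with $\dist(K,\Y)>2c>0$, and let $\Sigma$ consist of the admissible sequences with limits in $K$. We claim that $\mathcal O_\Sigma$ is dense. Let $g\in C(P,Z)$ and $\lambda>0$. By compactness of $P$, there is a finite set $F\subseteq S$ that contains, for each $t$, a point $y$ with $h_t(y)-\pr{g(t)}{y}<m(t,g(t))+\lambda c$. Separating the convex hull of $F$ from $K+2cB_{Z^*}$, where $B_{Z^*}$ is the closed unit ball, gives a unit vector $w\in Z$ with $\min_Fw\ge\sup_Kw+2c$. By \eqref{eq:mS}, for all $t$,
\[
m(t,g(t)+\lambda w)\le m(t,g(t))-\lambda\sup_Kw-\lambda c<m_\Sigma(t,g(t)+\lambda w).
\]
Thus $g+\lambda w\in\mathcal O_\Sigma$.

\emph{Step 2: weak$^*$ limits in $\Y$.} Let $a$ belong to a fixed countable dense subset of $\Y$, let $\varepsilon>0$ be rational, and put $\eta=\varepsilon/(15(n+1))$. Let $\Sigma$ consist of the admissible sequences $\{y_k\}$ such that $\|y_k-a\|>\varepsilon$ for all $k$ and whose limits $y^*$ satisfy $\|y^*-a\|<\eta$. We claim again that $\mathcal O_\Sigma$ is dense.

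First, if $\{y_k\}\in\Sigma$ and $F\subseteq\Y$ is a finite-dimensional subspace, then
\begin{equation}\label{eq:far}
\dist(y_k-a,F)>\varepsilon/3\quad\text{for all large }k.
\end{equation}
Otherwise, along a subsequence, $\|y_k-a-b_k\|\le\varepsilon/3$ with $b_k\in F$ and $b_k\to b$. Then $\|y^*-a-b\|\le\varepsilon/3$, so $\|b\|<\varepsilon/3+\eta$. This yields $\varepsilon\le\varepsilon/3+\|b\|<\varepsilon$, a contradiction.

Let $g\in C(P,Z)$ and $\lambda>0$. Put $J(t,y):=h_t(y)-\pr{g(t)}{y}$ and $\mu(t):=m_\Sigma(t,g(t))$. Take a triangulation of $P$ with vertices $t_1,\ldots,t_N$ and barycentric coordinate functions $\theta_1,\ldots,\theta_N$. Choose it so fine that $\theta_i(t)>0$ implies $|J(t,y)-J(t_i,y)|\le\lambda\eta/2$ for all $y\in S$. Then $\theta_i(t)>0$ also implies $|\mu(t)-\mu(t_i)|\le\lambda\eta/2$.

We choose $y^i\in S$ and unit vectors $w_i\in Z$, successively for $i=1,\ldots,N$, so that
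\begin{gather}
J(t_i,y^i)<\mu(t_i)+\lambda\eta,\qquad|\pr{w_j}{y^i-a}|<\eta\quad(j<i),\label{eq:c1}\\
\pr{w_i}{y^i-a}>\varepsilon/3,\qquad\pr{w_i}{y^j-a}=0\quad(j<i).\label{eq:c2}
\end{gather}
At stage $i$, take a sequence from $\Sigma$ with $\liminf_kJ(t_i,y_k)<\mu(t_i)+\lambda\eta$. Infinitely many of its terms satisfy \eqref{eq:c1}. Let $y^i$ be one of them that also satisfies \eqref{eq:far} for $F=\operatorname{span}\{y^j-a:j<i\}$. Since $F$ is weak$^*$ closed, separation provides $w_i\in Z$ satisfying \eqref{eq:c2}.

Set $w(t):=\sum_i\theta_i(t)w_i$, so that $\|w(t)\|\le1$. For each $t$ there is $i$ with $\theta_i(t)\ge1/(n+1)$. For this $i$,
\[
\pr{w(t)}{y^i-a}\ge\frac{\varepsilon}{3(n+1)}-\eta=4\eta,\qquad J(t,y^i)\le\mu(t)+2\lambda\eta.
\]
Using $y^i$ for the first estimate and \eqref{eq:mS} for the second, we obtain
\begin{align*}
m(t,g(t)+\lambda w(t))&\le\mu(t)-\lambda\pr{w(t)}{a}-2\lambda\eta,\\
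m_\Sigma(t,g(t)+\lambda w(t))&\ge\mu(t)-\lambda\pr{w(t)}{a}-\lambda\eta.
\end{align*}
Thus $g+\lambda w\in\mathcal O_\Sigma$.

\emph{Step 3: ties.} Fix a countable base of $\Y$. Consider the tuples $\beta=(B_0,\ldots,B_{n+1})$ of basic open sets meeting $S$ for which there are $w_1,\ldots,w_{n+1}\in Z$ such that
\begin{equation}\label{eq:bi}
\sum_{l=1}^{n+1}|\pr{w_l}{y-y'}-\delta_{lj}|\le\tfrac12,\qquad y\in B_j,\ y'\in B_0,\ 1\le j\le n+1,
\end{equation}
where $\delta_{lj}$ is the Kronecker symbol. Define $m_j$ in the same way as $m$, with $S\cap B_j$ in place of $S$. Let $\mathcal O_\beta$ be the set of $g$ such that for no $t$ are the $n+2$ numbers $m_j(t,g(t))$ all equal. This set is open.

To prove that it is dense, fix $g$. For $s\in\R^{n+1}$, let $W(s):=\sum_ls_lw_l$ and
\[
\Psi_j(t,s):=m_0(t,g(t)+W(s))-m_j(t,g(t)+W(s)),\qquad1\le j\le n+1.
\]
The difference $\Psi_j(t,s)-\Psi_j(t,s')$ lies between the infimum and the supremum of $\pr{W(s-s')}{y-y'}$ over $y\in B_j$ and $y'\in B_0$. By \eqref{eq:bi}, the mapping $s\mapsto s-\Psi(t,s)$ is a $\frac12$-contraction in the maximum norm. Hence $\Psi(t,\cdot)$ has a unique zero $s(t)$, which is continuous in $t$.

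A smooth image of $P$ in $\R^{n+1}$ has measure zero. Therefore $s(\cdot)$ can be uniformly approximated by continuous mappings $\tilde s$ that never vanish. Since $s(t)-\tilde s(t)\ne s(t)$ for all $t$, the mapping $g+W(s-\tilde s)$ belongs to $\mathcal O_\beta$. It is arbitrarily close to $g$.

\emph{Step 4: conclusion for separable $\Y$.} By Baire's theorem, there are arbitrarily small $g$ that belong to all of the countably many dense open sets from Steps 1--3. Fix such a $g$ and a point $t\in P$.

Suppose that a minimizing sequence for $h_t-g(t)$ has no norm convergent subsequence. Since $Z$ is separable, it has an admissible subsequence, with limit $y^*$. If $y^*\notin\Y$, this subsequence belongs to a class from Step~1. If $y^*\in\Y$, its terms eventually satisfy $\|y_k-y^*\|\ge2\varepsilon$ for some rational $\varepsilon>0$, so a tail of it belongs to a class from Step~2. Both cases are excluded by the choice of $g$.

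Let $\Lambda$ be the set of limits of convergent minimizing sequences. It follows that $\Lambda$ is nonempty and compact, and that $\dist(y_k,\Lambda)\to0$ for every minimizing sequence.

Suppose that $b_0,\ldots,b_{n+1}\in\Lambda$ are affinely independent. Choose $w_l\in Z$ with $\pr{w_l}{b_j-b_0}=\delta_{lj}$. Small basic neighborhoods $B_j$ of the points $b_j$ meet $S$ and satisfy \eqref{eq:bi}. All the numbers $m_j(t,g(t))$ equal $m(t,g(t))$, contrary to Step~3. Thus the convex hull of $\Lambda$ belongs to $\mathcal C_n$, and $h_t-g(t)$ is $n$-well-posed.

\emph{Step 5: nonseparable $\Y$.} Let $\mathcal M$ be $C(P)$ with one isolated point added. Define $H:\Y\to\mathcal M$ by $H(y)=(t\mapsto h_t(y))$ for $y\in S$, and let $H(y)$ be the added point otherwise. The \emph{type} of a tuple $(y_1,\ldots,y_l)$ consists of $H(y_1),\ldots,H(y_l)$ and the function $a\mapsto\|\sum_ja_jy_j\|$ on $[-1,1]^l$. It belongs to the separable space $\mathcal M^l\times C([-1,1]^l)$, which is given the maximum metric.

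By adding countably many points at each of countably many stages, we obtain a countable set $D\subseteq\Y$ that meets $S$ and has the following property. For each finite tuple $b$ in $D$ and each $l$, the types of $(b,c)$ with $c\in D^l$ are dense among the types of $(b,c)$ with $c\in\Y^l$.

For $\alpha=(A,j)$, where $A\subset\Y$ is finite and $j\ge1$, choose $r_\alpha:A\to D$ that fixes the points of $A\cap D$ and changes the type of an enumeration of $A$ by less than $1/j$. Direct these pairs in the natural way and pass to a universal subnet. Then $r_\alpha y=y$ eventually if $y\in D$, and
\begin{equation}\label{eq:r}
H(r_\alpha y)\to H(y),\qquad\Big\|\sum_ja_jr_\alpha y_j\Big\|\to\Big\|\sum_ja_jy_j\Big\|
\end{equation}
for all $y\in\Y$ and all finite linear combinations. Let $\Y_0$ be the closed span of $D$. By \eqref{eq:r}, the formula $\pr{Tw}{y}:=\lim_\alpha\pr{w}{r_\alpha y}$ defines a linear operator $T:\Y_0^*\to\Y^*$ with $\|T\|\le1$, and $Tw$ extends $w$.

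The space $\Y_0$ is separable and has the RNP. Apply Steps 1--4 to $S_0:=S\cap D$ to obtain $g_0:P\to\Y_0^*$, and put $g:=Tg_0$. Fix $t$ and let $J:=h_t-g(t)$. If $y\in S$, then eventually $r_\alpha y\in S_0$, and $J(r_\alpha y)\to J(y)$. In particular, $\inf_SJ=\inf_{S_0}J$.

Let $C\subset\Y_0$ be a set witnessing the $n$-well-posedness of $J$ on $S_0$. Given $\varepsilon>0$, choose $\delta>0$ such that the points of $S_0$ with $J<\inf J+\delta$ are within $\varepsilon$ of $C$. If $y\in S$ and $J(y)<\inf J+\delta$, then eventually $\dist(r_\alpha y,C)\le\varepsilon$. By \eqref{eq:r}, the $1$-Lipschitz functions $b\mapsto\|r_\alpha y-b\|$ converge to $b\mapsto\|y-b\|$ on the span of $D$, and hence uniformly on $C$. Thus $\dist(y,C)\le\varepsilon$, and $J$ is $n$-well-posed on $S$.
\end{proof}

Say that a topological space has \emph{property $E_n$} if it is nonempty and, for each finite $k$ with $1\le k\le n$, every continuous mapping of the boundary of $[0,1]^k$ into it extends continuously to $[0,1]^k$.

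\begin{lemma}\label{l:conn}
Let $\Y$ have the RNP, $x\in\X$, $\varepsilon>0$, and $0\le n\le\infty$. If an open set $O\subseteq\Y^*$ has property $E_n$, then so does $O\cap G_{n,\varepsilon}(x)$.
\end{lemma}

\begin{proof}
Let $k\le n$ be finite and let $f:[0,1]^k\to O$ be continuous. Take $L$ from Lemma~\ref{l:bound} for $R=\max_t\|f(t)\|+1$. Apply Lemma~\ref{l:cube} to $S=\{y\in\Phi(x):\|y\|\le L\}$ and $h=u(x,\cdot)$, with $\rho\le1$. Minimizing sequences for $u(x,\cdot)-f(t)-g(t)$ on $\Phi(x)$ eventually lie in $S$. By Lemma~\ref{l:local}(i), $f+g$ takes its values in $G_{k,\varepsilon}(x)\subseteq G_{n,\varepsilon}(x)$. For small $\rho$ it also takes its values in $O$. The case $k=0$ shows that the open set $O':=O\cap G_{n,\varepsilon}(x)$ is nonempty.

Now let $\gamma$ map the boundary of $[0,1]^k$ continuously into $O'$, and let $f$ be an extension of $\gamma$ with values in $O$. For small $\rho$, the linear homotopy from $\gamma$ to $\gamma+g$ stays in $O'$. The mapping $\gamma+g$ extends to $f+g$ within $O'$. Hence $\gamma$ is null-homotopic in $O'$ and has the required extension.
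\end{proof}

\section{Proofs of the Main Results}

The following selection lemma is essentially due to Uspenskij \cite{Usp}. A proof is included so that the finite-dimensional and infinite-dimensional cases are covered together.

\begin{lemma}\label{l:sel}
Suppose that either $\dim\X\le n<\infty$, or $n=\infty$ and $\X$ is a C-space. If $G\subseteq\X\times\Y^*$ is open and every $G(x)$ has property $E_n$, then $G$ contains the graph of a continuous mapping from $\X$ to $\Y^*$.
\end{lemma}

\begin{proof}
For finite $k\le n$ we construct locally finite open covers $\mathcal U_k$, regarded as disjoint sets of vertices. Let $\mathcal N_k$ be the simplicial complex whose simplices are the families with nonempty intersection that contain at most one member of each of $\mathcal U_0,\ldots,\mathcal U_k$. Along with the covers we construct a mapping $f:\mathcal N_k\to\Y^*$, continuous on each simplex, such that
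\begin{equation}\label{eq:nerve}
\overline U\times f(\sigma)\subseteq G\quad\text{if $U$ is the vertex of the simplex $\sigma$ with the largest index.}
\end{equation}

Start with $\mathcal N_{-1}=\emptyset$, and suppose that $f$ is defined on $\mathcal N_{k-1}$. For $x\in\X$, let $\mathcal L_x$ be the finite subcomplex spanned by the vertices $U$ with $x\in\overline U$. Its dimension is less than $k$, and $f(\mathcal L_x)\subseteq G(x)$. By property $E_n$, the restriction of $f$ to $\mathcal L_x$ extends, simplex by simplex, to a mapping $f_x$ of the cone over $\mathcal L_x$ into $G(x)$. Here the cone over the empty complex is a point.

The image $K_x$ of $f_x$ is compact. So $x$ has an open neighborhood $O_x$ such that $O_x\times K_x\subseteq G$ and $O_x$ meets no vertex of $\mathcal N_{k-1}$ outside $\mathcal L_x$. Choose a locally finite open cover $\mathcal U_k$ such that the closure of each $U\in\mathcal U_k$ lies in some $O_{x(U)}$. A simplex of $\mathcal N_k$ with a vertex $U\in\mathcal U_k$ is a cone with apex $U$ over a possibly empty simplex of $\mathcal L_{x(U)}$. Define $f$ on it by $f_{x(U)}$. This preserves \eqref{eq:nerve}.

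By the assumption on $\X$, there are disjoint open families $\mathcal V_k$ refining $\mathcal U_k$, for finite $k\le n$, that together cover $\X$. On $\bigcup\mathcal V_k$ choose a locally constant mapping $x\mapsto U_k(x)\in\mathcal U_k$ with $x\in U_k(x)$. Let $\{\theta_k\}$ be a locally finite partition of unity with $\operatorname{supp}\theta_k\subseteq\bigcup\mathcal V_k$. The formula $\kappa(x):=\sum_k\theta_k(x)U_k(x)$ maps a neighborhood of each point continuously into one simplex. Hence $f\circ\kappa$ is continuous, and its graph lies in $G$ by \eqref{eq:nerve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Use the given finite $n$ when proving (c), and $n=\infty$ otherwise. Put $\rho_0:=\rho$. Given continuous $z_{k-1}$ and $\rho_{k-1}>0$, consider the open set
\[
G^k:=\{(x,p)\in G_{n,1/k}:\|p-z_{k-1}(x)\|<\rho_{k-1}(x)\}.
\]
By Lemma~\ref{l:conn}, all its sections have property $E_n$. By Lemma~\ref{l:sel}, it contains the graph of a continuous mapping $z_k$.

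There is a continuous $\rho_k:\X\to(0,2^{-k}]$ such that, for every $x$, the closed ball with center $z_k(x)$ and radius $\rho_k(x)$ lies in $G^k(x)$. Indeed, a constant radius works near each point, and these constants can be combined by a partition of unity. The closed balls are nested. Therefore the mappings $z_k$ converge uniformly to a continuous $z$ whose graph lies in every $G^k$. In particular, $\|z(x)-z_0(x)\|<\rho(x)$ for all $x$.

Lemma~\ref{l:local}(ii) gives (a) and (c), and Lemma~\ref{l:bound} gives continuity of $v_z$. Applying (a) with $x_i\equiv x$ shows that $\Phi_z^*(x)$ is nonempty and compact.

If $\Phi_z^*$ were not upper semi-continuous at $x$, there would be an open set $O\supseteq\Phi_z^*(x)$ and nets $x_i\to x$ and $y_i\in\Phi_z^*(x_i)\setminus O$. Since $u_z(x_i,y_i)=v_z(x_i)\to v_z(x)$, statement (a) would give an accumulation point in $\Phi_z^*(x)\setminus O=\emptyset$. This proves (b).

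If $\X$ is compact, then the mappings with graphs in $G_{n,1/k}$ form an open subset of $C(\X,\Y^*)$. It is dense by the above argument. The intersection of these sets over $k$ is the required dense $G_\delta$ set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Let $\{e_i\}_{i\ge1}$ be the given sequence. It is weakly null, so after passing to a subsequence we may assume that $\|e_i-e_j\|\ge1/2$ for $i\ne j$. Put $N_k:=N(2^{-k}/k)$ for $k\ge1$.

\emph{A pseudometric on $\X$.} Take a sequence of open covers showing that $\X$ is not a C-space, and split it into consecutive blocks of lengths $N_1,N_2,\ldots$. By paracompactness, the covers in the $k$th block have a common open refinement $\bigcup_{j\ge1}\mathcal D_{kj}$ that covers $\X$, where each family $\mathcal D_{kj}$ is disjoint. Let $D_{kj}:=\bigcup\mathcal D_{kj}$. Take a locally finite partition of unity $\{\theta_{kj}\}_j$ subordinate to $\{D_{kj}\}_j$, and set
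\[
\varphi_{kj}:=\frac{\theta_{kj}}{\max_l\theta_{kl}},\qquad d(x,x'):=\sup_{k,j}2^{-k}|\varphi_{kj}(x)-\varphi_{kj}(x')|.
\]
The pseudometric $d\le1$ is induced by a continuous mapping into $c_0$. Hence it is continuous and separable.

For all $x$ and $k$ there is $j$ with $\varphi_{kj}(x)=1$. So every open $d$-ball of radius $2^{-k}$ lies in some $D_{kj}$. Intersecting with the members of $\mathcal D_{kj}$ gives the following fact.

\begin{itemize}
\item[($*$)] If each member of a disjoint open family lies in an open $d$-ball of radius $2^{-k}$, then there is a disjoint open family with the same union that refines every cover in the $k$th block.
\end{itemize}

\emph{The problem.} Let $\{x_i\}_{i\ge1}$ list each point of a countable $d$-dense set infinitely often. For a sequence $\sigma$ of positive integers, define
\[
y_\sigma:=\sum_{m\ge1}10^{-m}e_{\sigma(m)},\qquad u(x,y_\sigma):=\sum_{m\ge1}10^{-m}4^m\Big(d(x,x_{\sigma(m)})+\frac1{\sigma(m)}\Big).
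\]
Let $S$ be the set of all $y_\sigma$. If $\sigma$ and $\sigma'$ first differ at $m$, then
\[
\|y_\sigma-y_{\sigma'}\|\ge10^{-m}\big(\tfrac12-\tfrac29\big)\ge10^{-m}/4.
\]
Thus $u$ is well defined. Along a Cauchy sequence in $S$, each coordinate $\sigma(m)$ is eventually constant, so the bounded set $S$ is closed. The function $u$ is bounded and uniformly continuous in $y$, and $|u(x,y)-u(x',y)|\le d(x,x')$. Assumption A holds by Remark~\ref{r:A}(ii).

\emph{Solutions produce a cover.} Suppose that $z$ is continuous and $\Phi_z^*(x)\ne\emptyset$ for all $x$. Define
\[
g_{ki}(x):=\max\Big\{0,\ \min\big\{2^{-k}-d(x,x_i),\ \pr{z(x)}{e_i}-2^{-k},\ k-\|z(x)\|\big\}\Big\}.
\]
For fixed $k$, these functions are equicontinuous, and at most $N_k$ of them are positive at any point.

We claim that for each $x$ some $g_{ki}(x)$ is positive. Take $y_\sigma\in\Phi_z^*(x)$ and an integer $m>\|z(x)\|$. The coordinates of $\sigma$ enter the objective separately. Hence $i=\sigma(m)$ minimizes
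\[
j\mapsto4^m\big(d(x,x_j)+1/j\big)-\pr{z(x)}{e_j}.
\]
The lower limit of this expression as $j\to\infty$ is zero, so its minimum is at most zero. Consequently, $a:=4^{-m}\pr{z(x)}{e_i}$ satisfies $d(x,x_i)<a<2^{-m}$. Choose $k$ with $2^{-k-1}\le a<2^{-k}$. Then $k\ge m>\|z(x)\|$, $d(x,x_i)<2^{-k}$, and $\pr{z(x)}{e_i}=4^ma>2^{-k}$. This proves the claim.

For a nonempty finite set $I$ of indices, let
\[
W_{kI}:=\Big\{x\in\X:\min_{i\in I}g_{ki}(x)>\sup_{i\notin I}g_{ki}(x)\Big\}.
\]
This set is open and lies in an open $d$-ball of radius $2^{-k}$. For fixed $k$ and $r$, the sets $W_{kI}$ with $|I|=r$ are pairwise disjoint. If the set $I=\{i:g_{ki}(x)>0\}$ is nonempty, then $|I|\le N_k$ and $x\in W_{kI}$.

Thus the disjoint families $\{W_{kI}:|I|=r\}$, where $k\ge1$ and $1\le r\le N_k$, together cover $\X$. By ($*$), the family with indices $(k,r)$ can be replaced by a disjoint open family with the same union that refines the $r$th cover in the $k$th block. This contradicts the choice of the covers.
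\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:AC}]
Let $\X=\{x\}$, $\Phi(x)=M$, and $u(x,y)=\|y\|^2/2$. Then $u(x,y)-\pr{p}{y}=(\|y-p\|^2-\|p\|^2)/2$, and Assumption A holds. By Lemma~\ref{l:local}, $AC(M)=\bigcap_kG_{\infty,1/k}(x)$.

A closed set $A\subset\ell_2$ is a $Z$-set in the sense of Anderson if $O\setminus A$ has property $E_\infty$ for every open set $O$ with that property. By Lemma~\ref{l:conn}, the complement of $AC(M)$ is a countable union of $Z$-sets. By Anderson's theorem \cite{Anderson}, removing such a union from $\ell_2$ leaves a space homeomorphic to $\ell_2$.
\end{proof}

\section{Examples and Counterexamples}

In Examples~\ref{e:const} and \ref{e:A4}, $\{e_i\}$ is the standard basis of $\Y=\ell_2$. The first example shows that the perturbation in Theorem~\ref{t:main} cannot be required to be constant, even for one real parameter.

\begin{example}\label{e:const}
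Let $\X=[0,1]$, and let $\{x_i\}$ enumerate its rational points. Set $\Phi\equiv\{e_1,e_2,\ldots\}$ and $u(x,e_i)=|x-x_i|^{1/2}+1/i$. Assumption A holds and $V\le0$. If $e_i$ minimizes $u(x,\cdot)-p$, then $|x-x_i|<p_i^2$. So for $z\equiv p$, the parameters at which a solution exists form a set of Lebesgue measure at most $2\|p\|^2$.
\end{example}

The next example shows that the uniformity in $p$ in (A4) cannot be dropped.

\begin{example}\label{e:A4}
Let $\X=\{0\}\cup\{1/k:k\ge1\}$, $\Phi(0)=\{0\}$, $\Phi(1/k)=\{0,e_k,-e_k\}$, and $u(x,y)=-x\|y\|$. Then $V(0,p)=0$ and $V(1/k,p)=-1/k-|p_k|$. Thus (A1)--(A3) hold, and each $V(\cdot,p)$ is continuous. However, for every $z$, the set $\Phi_z^*(1/k)$ is a nonempty subset of $\{e_k,-e_k\}$. Hence $\Phi_z^*$ is not upper semi-continuous at $0$.
\end{example}

The following example shows that the RNP is necessary for every parameter space.

\begin{example}\label{e:RNP}
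Suppose that $\Y$ does not have the RNP. By Huff and Morris \cite{HM}, there is a nonempty closed bounded set $S\subset\Y$ on which no nonzero continuous linear functional attains its supremum. Let $\Phi\equiv S$, $u\equiv0$, $z_0\equiv p\ne0$, and $\rho\equiv\|p\|$. Assumption A holds, but $\Phi_z^*(x)=\emptyset$ whenever $\|z(x)-z_0(x)\|<\rho(x)$.
\end{example}

The last example shows that, when $\dim\Y>n$, statement (c) of Theorem~\ref{t:main} holds for all problems only if $\dim\X\le n$. In particular, the uniqueness in Stegall's theorem extends to families exactly when $\X$ is zero-dimensional.

\begin{example}\label{e:dim}
Let $\dim\X>n$. By Alexandroff's theorem on essential mappings \cite{Engelking}, there is a bounded continuous $f:\X\to\R^{n+1}$ such that every continuous mapping uniformly close enough to $f$ has a zero. Identify $\R^{n+1}$ with a subspace of $\Y$, let $\Phi(x)$ be its Euclidean unit ball for all $x$, and let $u(x,y)=f(x)\cdot y$. Assumption A holds. For every sufficiently small continuous $z$, there is $x$ at which $u_z(x,\cdot)$ vanishes identically. At this point $\Phi_z^*(x)=\Phi(x)$ has dimension $n+1$.
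\end{example}

\begin{thebibliography}{99}
\bibitem{AG} Addis, D.F., Gresham, J.H.: A class of infinite-dimensional spaces. Part I. Fund. Math. 101, 195--205 (1978)
\bibitem{Anderson} Anderson, R.D.: Strongly negligible sets in Fr\'echet manifolds. Bull. Amer. Math. Soc. 75, 64--67 (1969)
\bibitem{Berge} Berge, C.: Topological Spaces. Macmillan, New York (1963)
\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
\bibitem{CK} Cheeger, J., Kleiner, B.: Characterization of the Radon--Nikodym property in terms of inverse limits. Ast\'erisque 321, 129--138 (2008)
\bibitem{DP} Deville, R., Proch\'azka, A.: A parametric variational principle and residuality. J. Funct. Anal. 256, 3568--3587 (2009)
\bibitem{Engelking} Engelking, R.: Theory of Dimensions, Finite and Infinite. Heldermann, Lemgo (1995)
\bibitem{FK} Feinberg, E.A., Kasyanov, P.O.: Continuity of minima: local results. arXiv:1408.1446 (2014)
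\bibitem{FKV} Feinberg, E.A., Kasyanov, P.O., Voorneveld, M.: Berge's maximum theorem for noncompact image sets. J. Math. Anal. Appl. 413, 1040--1046 (2014)
\bibitem{Georgiev} Georgiev, P.G.: Parametric Borwein--Preiss variational principle and applications. Proc. Amer. Math. Soc. 133, 3211--3225 (2005)
\bibitem{GM} Ghoussoub, N., Maurey, B.: The asymptotic-norming and the Radon--Nikodym properties are equivalent in separable Banach spaces. Proc. Amer. Math. Soc. 94, 665--671 (1985)
\bibitem{GM2} Ghoussoub, N., Maurey, B.: $H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets. Mem. Amer. Math. Soc. 62, no.~349 (1986)
\bibitem{GV} Gutev, V., Valov, V.: Continuous selections and C-spaces. Proc. Amer. Math. Soc. 130, 233--242 (2002)
\bibitem{Haver} Haver, W.E.: A covering property for metric spaces. In: Lecture Notes in Math. 375, pp.~108--113. Springer, Berlin (1974)
\bibitem{HM} Huff, R.E., Morris, P.D.: Geometric characterizations of the Radon--Nikodym property in Banach spaces. Studia Math. 56, 157--164 (1976)
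\bibitem{James} James, R.C.: Super-reflexive spaces with bases. Pacific J. Math. 41, 409--419 (1972)
\bibitem{JH} James, R.C., Ho, A.: The asymptotic-norming and Radon--Nikodym properties for Banach spaces. Ark. Mat. 19, 53--70 (1981)
\bibitem{Konyagin} Konyagin, S.V.: Sets of points of nonemptiness and continuity of the metric projection. Mat. Zametki 33, 641--655 (1983)
\bibitem{PZ} Preiss, D., Zaj\'\i\v cek, L.: Fr\'echet differentiation of convex functions in a Banach space with a separable dual. Proc. Amer. Math. Soc. 91, 202--204 (1984)
\bibitem{SY} Sims, B., Yost, D.: Linear Hahn--Banach extension operators. Proc. Edinburgh Math. Soc. 32, 53--57 (1989)
\bibitem{Stechkin} Stechkin, S.B.: Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. 8, 5--18 (1963)
\bibitem{Stegall} Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. 236, 171--176 (1978)
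\bibitem{TZ1} Topalova, H., Zlateva, N.: Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749 (2023)
\bibitem{TZ2} Topalova, H., Zlateva, N.: Generic continuity of the perturbed minima of certain parametric optimization problems. arXiv:2410.09526 (2024)
\bibitem{Usp} Uspenskij, V.V.: A selection theorem for C-spaces. Topology Appl. 85, 351--374 (1998)
\bibitem{Vesely} Vesel\'y, L.: A parametric smooth variational principle and support properties of convex sets and functions. J. Math. Anal. Appl. 350, 550--561 (2009)
\bibitem{Zajicek} Zaj\'\i\v cek, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179--189 (1978)
\bibitem{Zolezzi} Zolezzi, T.: Extended well-posedness of optimization problems. J. Optim. Theory Appl. 91, 257--266 (1996)
\end{thebibliography}

\end{document}
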